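\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\tr}{tr}
\def\minim{\mathop{\hbox{minimize}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[thm]

\title{THE POLYNOMIAL-TIME ERROR OF COMPRESSED SENSING\\ IS A FIXED POINT OF STATE EVOLUTION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how accurate an efficiently computed support estimate must be before it can be bootstrapped to recover the whole signal. We consider Gaussian measurements in the proportional regime and signals with i.i.d.\ entries of finite variance. We prove that the smallest mean squared error attainable in polynomial time is, for almost every sampling rate and noise level, a fixed point of the state evolution of approximate message passing (AMP). No hardness assumption is used, and the algorithm may have any form. In the usual case of three fixed points, this leaves two possibilities: either no efficient algorithm improves on AMP at all, or some efficient algorithm reaches the lowest fixed point. We then consider sparse signals whose state evolution has a single barrier. Any noise-tolerant support estimator that is more accurate than noiseless AMP, by any constant, can be turned into one for which weighted $\ell_1$ minimization is exact, with an arbitrarily small fraction of extra measurements. The main tool is a black-box reduction that runs state evolution backwards.
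\end{abstract}

\section{Introduction}\label{sec:intro}

Compressed sensing recovers a sparse vector $x\in\R^N$ from $n<N$ linear measurements $y=Ax+\sigma z$, where $A$ is known and $z$ is noise. The standard decoder is $\ell_1$ minimization \cite{CRT,Donoho}. If an estimate $\widetilde T$ of the support is available, one can solve instead
\begin{equation}\label{eq:wl1}
\minim_{u\in\R^N}\ \ \omega\|u_{\widetilde T}\|_1+\|u_{\widetilde T^c}\|_1\quad\text{subject to}\quad \|Au-y\|_2\le\epsilon
\end{equation}
with a weight $\omega\in[0,1)$ \cite{VL,FMSY}. The guarantees of \cite{FMSY} improve on those of $\ell_1$ minimization when the \emph{accuracy} $|\widetilde T\cap\operatorname{supp}x|/|\widetilde T|$ exceeds $50\%$.

Several algorithms compute the weights from the measurements themselves and iterate \cite{CWB,WY,KXAH}. Mansour and Y{\i}lmaz \cite{MY} based their support driven reweighted $\ell_1$ (SDRL1) algorithm on two ideas. One is that a sufficiently accurate support estimate leads to a more accurate one. The other is that additional information lies in the agreement of two estimates. They supported the first under a decay condition and the second under an independence assumption, which, as they point out, real estimates do not satisfy. Behind their work is a question about all algorithms: \emph{how good must an estimator that sees only $(A,y)$ be for it to be bootstrapped to full recovery?}

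When $n/N\to\delta$ and $x$ has i.i.d.\ entries, the benchmark is Bayes AMP \cite{DMM,BM,KMSSZ}. Its error follows a scalar recursion, called state evolution, and stops at the largest fixed point. For sparse signals the recursion often has three fixed points. There is then a \emph{hard phase}, in which the minimum mean squared error is the lowest of them \cite{RP,BMDK} and AMP falls far short of it. AMP is conjectured to be optimal among efficient algorithms. This has been proved for restricted classes: convex penalties \cite{CM}, first order methods \cite{CMW}, and, in spiked matrix models, polynomial estimators \cite{MW,FJSW}. These results leave open that another efficient algorithm gains a few percent over AMP and goes no further.

In this paper, we rule that out. We prove that the best error attainable in polynomial time solves the fixed point equation of state evolution. In the hard phase, an efficient algorithm that beats AMP by any constant, in mean squared error or in support accuracy, can be converted into an efficient algorithm with the Bayes optimal error, given a slightly larger sampling rate and slightly less noise. Thus the exact optimality of AMP follows from the much weaker assumption that Bayes optimal estimation is hard. Iterating state evolution cannot prove this, since a small gain decays back to the stable fixed point of AMP. We show that the recursion can also be run \emph{backwards}, and in that direction a small gain grows.

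The closest earlier results are of two kinds. Reeves, Xu and Zadik \cite{RXZ} proved an all-or-nothing law for binary signals of sublinear sparsity, without computational constraints. Black-box amplification of efficient algorithms is known for planted clique \cite{HS,NR} and for testing in the spiked Wigner model \cite{NW}. Nagda and Wein \cite{NW} remark that estimation does not appear to obey quite the same dichotomy as testing. We know of no earlier result that confines the polynomial-time estimation error to the fixed points of state evolution. Our proof borrows the removal of rows and columns from the cavity method \cite{Tal}. It also borrows from De, Mossel and Neeman \cite{DMN} the idea of finding the relevant directions of a smoothed function from sampled gradients.

Section \ref{sec:alg} describes the model and the reduction. Section \ref{sec:theory} states and proves the main theorem. Section \ref{sec:support} applies it to support estimates and to \eqref{eq:wl1}.

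\section{Iterative refinement of estimators}\label{sec:alg}
We first recall state evolution and then describe our reduction.

\subsection{The model and state evolution}
Fix a law $\mu$ on $\R$ that is not a point mass, scaled so that $\E X^2=1$ for $X\sim\mu$. In the model $\M(\delta,\sigma)$ we observe $A$ and
$$y=Ax+\sigma z\in\R^n,\qquad n=\lceil\delta N\rceil,$$
where the variables $A_{ji}\sim\mathcal N(0,1/N)$, $x_i\sim\mu$ and $z_j\sim\mathcal N(0,1)$ are independent. The \emph{error} of an estimate $\hat x$ is $\|\hat x-x\|_2^2/N$. All limits are taken as $N\to\infty$, along all integers or along any fixed infinite set.

Let $\mmse(s)$ be the minimum mean squared error of estimating $X$ from $\sqrt sX+Z$, with $Z$ standard normal. It is positive, continuous and strictly decreasing in $s$ \cite{GWSV}. State evolution is the iteration of the increasing map
\begin{equation}\label{eq:F}
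F_{\delta,\sigma}(m)=\mmse\Big(\frac{\delta}{\sigma^2+m}\Big),
\end{equation}
with the convention $F_{\delta,0}(0)=0$.

An algorithm is \emph{efficient} if it runs in time polynomial in $N$ on all inputs. It may be randomized. We work with real numbers, and we allow it to sample from $\mu$ and from the normal law, to diagonalize symmetric matrices, and to evaluate fixed scalar functions. An error level $m$ is \emph{attainable} if some efficient estimator has error at most $m$ with probability bounded away from zero for large $N$. Define
$$m^*(\delta,\sigma)=\inf\{m:\ m\text{ is attainable in }\M(\delta,\sigma)\}.$$
Since we can discard rows and add noise, $m^*$ is nonincreasing in $\delta$ and nondecreasing in $\sigma$.

To cover support estimates, we allow other criteria. A \emph{loss} is a measurable function $\lambda:\R\times\Q\to[0,1]$, where $\Q$ is a finite set. A loss level $r$ is \emph{attainable} if some efficient estimator $q\in\Q^N$ satisfies $\frac1N\sum_i\lambda(x_i,q_i)\le r$ with probability bounded away from zero. Let $R_\lambda(s)$ be the least expected loss of a decision about $X$ based on $\sqrt sX+Z$. It is nonincreasing in $s$. It is also continuous, because the law of $(X,\sqrt sX+Z)$ is continuous in total variation.

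\subsection{Running state evolution backwards}
The reduction transforms estimators, not single estimates. It hides $L$ columns or $L$ rows of $A$, where $L$ is a constant, and watches how a given estimator responds to random replacements. The decisions of the estimator on the hidden block form a randomized procedure $q(G,Y)$ with finitely many possible outputs. Here $G\in\R^{L\times d}$ is the replacement block, and $Y\in\R^L$ holds the replacement measurements when rows are hidden. Algorithm \ref{alg:agree} extracts a subspace from the occasions on which two correlated runs agree.

\begin{algorithm}[ht]\caption{Agreement subspace}\label{alg:agree}
\begin{algorithmic}[1]
\STATE \textbf{Input} a procedure $q(G,Y)$, and constants $\rho\in(0,1)$, $\theta>0$
\STATE \textbf{Output} a subspace $V\subseteq\R^d$
\FOR{$j=1,\dots,d^3$}
\STATE Draw independent standard Gaussian $G,H,H'\in\R^{L\times d}$ and $Y\in\R^L$
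\STATE Run $q$ independently on $(\rho G+\sqrt{1-\rho^2}H,\,Y)$ and on $(\rho G+\sqrt{1-\rho^2}H',\,Y)$
\STATE $M_j=\frac{\rho^2}{2(1-\rho^2)}(H^\top H'+H'^\top H)$ if the two outputs agree, and $M_j=0$ otherwise
\ENDFOR
\STATE $V=$ the span of the eigenvectors of $\widehat M=d^{-3}\sum_jM_j$ with eigenvalue above $2\theta$
\STATE If $\dim V>1/(\theta(1-\rho^2))$, set $V=\{0\}$
\end{algorithmic}
\end{algorithm}

Applied to columns, Algorithm \ref{alg:agree} turns an estimator of $x$ into an estimator of the noise $z$. Applied to rows, it turns that into a new estimator of $x$. Together, the two steps take error $m$ to error close to $F_{\delta,\sigma}^{-1}(m)$, which is an improvement wherever $F_{\delta,\sigma}(m)>m$. A forward step takes $m$ to a value close to $F_{\delta,\sigma}(m)$, which is an improvement wherever $F_{\delta,\sigma}(m)<m$. Starting just below the error of AMP, we go backwards to the unstable fixed point, cross it with a few extra measurements, and then go forwards.

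\section{Theoretical results}\label{sec:theory}

\begin{thm}\label{thm:main}
Let $\delta,\sigma>0$, and put $m^*=m^*(\delta,\sigma)$ and $s^*=\delta/(\sigma^2+m^*)$.
\begin{enumerate}
\item[(a)] For every loss $\lambda$, no level $r<R_\lambda(s^*)$ is attainable in $\M(\delta,\sigma)$. Moreover, $F_{\delta,\sigma}(m^*)\le m^*$.
\item[(b)] Let $\delta'>\delta$ and $0\le\sigma'<\sigma$. The iterates of $F_{\delta',\sigma'}$ started at $m^*$ decrease to a fixed point $m_\infty$. For every $m>m_\infty$, some efficient estimator has error at most $m$ in $\M(\delta',\sigma')$ with probability $1-o(1)$.
\item[(c)] At every continuity point of $m^*(\cdot,\cdot)$, and hence for almost every $(\delta,\sigma)$,
$$m^*=\mmse\Big(\frac{\delta}{\sigma^2+m^*}\Big).$$
\end{enumerate}
\end{thm}

\begin{rem}
Every reduction below keeps $N$ fixed and makes polynomially many calls to the given estimator. The theorem therefore also holds if ``efficient'' means time $T(N)N^{O(1)}$, for any function $T\ge1$.
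\end{rem}

\begin{cor}\label{cor:three}
Let $\delta,\sigma>0$. Suppose that $F_{\delta,\sigma}$ has exactly three fixed points $m_1<m_2<m_3$, and that $F_{\delta,\sigma}(m)-m$ changes sign at each. Suppose that an error below $m_3$, or a loss level below $R_\lambda(\delta/(\sigma^2+m_3))$, is attainable in $\M(\delta,\sigma)$. Then for all $\delta'>\delta$ and $\sigma'<\sigma$, some efficient estimator has error at most $m_1$ in $\M(\delta',\sigma')$ with probability $1-o(1)$.

Whether or not such a level is attainable, $m^*\in\{m_1,m_3\}$ if $(\delta,\sigma)$ is a continuity point of $m^*$.
\end{cor}

\begin{proof}
Since $F_{\delta,\sigma}(0)>0$, we have $F_{\delta,\sigma}(m)>m$ exactly on $[0,m_1)\cup(m_2,m_3)$. Either hypothesis gives $m^*<m_3$, the second by part (a) of the theorem. Part (a) then gives $m^*\in[m_1,m_2]$. On this interval $F_{\delta',\sigma'}(m)<F_{\delta,\sigma}(m)\le m$. Hence $m_\infty<m_1$, and part (b) applies. At a continuity point, $m^*$ is a fixed point by (c), and we have just shown that $m^*<m_3$ forces $m^*\le m_1$.
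\end{proof}

We now prove the theorem. We write $P_V$ for the orthogonal projection onto $V$.

\subsection{What an estimator can see of a hidden direction}
The first lemma says that a procedure sees a hidden vector $u$ only through $P_Vu$. The rest of $u$ acts as independent noise.

\begin{lem}\label{lem:agree}
Fix $L$, a finite set $\Q'$, and $a_0,\eta>0$. For $0\le a\le a_0$, let $k_a$ be a real function on $\Q'\times\R^L\times\R^L$. Assume that $a\mapsto(k_a(q,Y,aW))_{q\in\Q'}$ is continuous into $L^2$, where $Y,W$ are independent standard Gaussian vectors. There are $\rho$ and $\theta$, depending only on these data, with the following property. For every $d$ and every procedure $q(G,Y)$ with values in $\Q'$, with probability $1-O(1/d)$ the output $V$ of Algorithm \ref{alg:agree} satisfies
\begin{equation}\label{eq:agree}
\Big|\E\,k_{\|u\|_2}\big(q(G,Y),Y,Gu\big)-\E\,k_{\|u\|_2}\big(q(G,Y),Y,GP_Vu+\|u-P_Vu\|_2\,\xi\big)\Big|\le\eta
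\end{equation}
for all $u\in\R^d$ with $\|u\|_2\le a_0$. The expectations are over independent standard Gaussian $G\in\R^{L\times d}$ and $Y,\xi\in\R^L$, and over the randomness of the procedure.
\end{lem}

\begin{proof}
Let $\phi_q(G,Y)$ be the probability that the procedure outputs $q$. We regard $\phi=(\phi_q)_{q\in\Q'}$ as a vector-valued function in $L^2$. Since $\phi_q\ge0$ and $\sum_q\phi_q=1$, we have $\|\phi\|\le1$. Let $U$ be the Ornstein--Uhlenbeck operator in the variable $G$, so that $U\phi(G,Y)=\E_H\,\phi(\rho G+\sqrt{1-\rho^2}H,Y)$. Define the $d\times d$ matrix
$$M=\sum_q\E\big[(\nabla U\phi_q)^\top(\nabla U\phi_q)\big],$$
where $\nabla$ is the $L\times d$ gradient in $G$. It is positive semidefinite, and the Hermite expansion gives
$$\tr M\le\sup_{j\ge1}j\rho^{2j}\,\|\phi\|^2\le\frac1{1-\rho^2}.$$
Gaussian integration by parts gives
$$\nabla U\phi_q=\frac{\rho}{\sqrt{1-\rho^2}}\,\E_H\big[H\,\phi_q(\rho G+\sqrt{1-\rho^2}H,Y)\big].$$
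Hence $\E M_j=M$ in Algorithm \ref{alg:agree}. Since $\E\|H^\top H'\|_F^2=Ld^2$, we get $\E\|\widehat M-M\|_F^2=O(1/d)$. So $\|\widehat M-M\|_{\rm op}\le\theta$ with probability $1-O(1/d)$. On this event, at most $\tr M/\theta$ eigenvalues of $\widehat M$ exceed $2\theta$, so the last line of the algorithm does not change $V$. Moreover,
\begin{equation}\label{eq:small}
e^\top Me\le3\theta\qquad\text{for every unit vector }e\perp V.
\end{equation}

There is nothing to prove if $u\in V$. Otherwise, let $e$ be the unit vector along $u-P_Vu$, and put $f_q(G,Y)=k_{\|u\|_2}(q,Y,Gu)$. Let $\Pi$ be the operator that averages over $Ge$ with the other variables fixed. It is an orthogonal projection in $L^2$, and it commutes with the self-adjoint operator $U$. The difference in \eqref{eq:agree} equals
$$\langle\phi,(I-\Pi)f\rangle=\langle(I-\Pi)\phi,\,f-Uf\rangle+\langle(I-\Pi)U\phi,\,f\rangle.$$
The function $f$ depends on $G$ only through the standard Gaussian vector $W=Gu/\|u\|_2$, and $U$ acts on it as the Ornstein--Uhlenbeck operator in $W$. As functions of $(Y,W)$, all possible $f$ lie in one compact subset of $L^2$. Hence $\|f\|\le C$ for a constant $C$, and we can choose $\rho$ so that $\|f-Uf\|\le\eta/2$ for all of them. By the Gaussian Poincar\'e inequality in the variable $Ge$ and \eqref{eq:small},
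$$\|(I-\Pi)U\phi\|^2\le e^\top Me\le3\theta.$$
The difference is thus at most $\eta/2+C\sqrt{3\theta}$, which is at most $\eta$ for small $\theta$.
\end{proof}

The second lemma identifies the direction that is hidden in a block of columns.

\begin{lem}\label{lem:column}
Let $\sigma>0$, and let $B$ be a set of $L$ columns, with $L$ fixed. Put
$$t=x_B,\qquad G=\sqrt NA_B^\top,\qquad \tilde z=z+A_Bt/\sigma,\qquad u=\tilde z/(\sigma\sqrt N),$$
so that $y=A_{B^c}x_{B^c}+\sigma\tilde z$. The joint law of $(A_{B^c},x_{B^c},t,\tilde z,G)$ is within $o(1)$ in total variation of the following \emph{surrogate law}: $\tilde z$ and $G_0$ are standard Gaussian, the five variables $A_{B^c},x_{B^c},t,\tilde z,G_0$ are independent, and $G=G_0+tu^\top$.
\end{lem}

\begin{proof}
Fix $t$ and put $b=t/(\sigma\sqrt N)$. Under both laws, the $n$ pairs $(\tilde z_j,Ge_j)\in\R^{1+L}$ are i.i.d.\ centered Gaussian and independent of $(A_{B^c},x_{B^c})$. Their covariances are, respectively,
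$$\begin{pmatrix}1+\|b\|_2^2&b^\top\\ b&I\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&b^\top\\ b&I+bb^\top\end{pmatrix}.$$
Both tend to the identity, and they differ by $O(1/N)$. The relative entropy is therefore $O(n/N^2)$. Apply Pinsker's inequality and integrate over $t$ by dominated convergence.
\end{proof}

\subsection{The backward step}
We use three elementary facts.

\emph{Guessing.} Let $V$ have dimension at most $D$, let $\|u\|_2\le3/2$, and let $0<\eta<1/2$. A uniform point of the ball of radius $2$ in $V$ is within $\eta$ of $P_Vu$ with probability at least $(\eta/2)^D$.

\emph{Rounding.} Suppose that we estimate a vector whose entries have the law of a variable $W$ of finite variance. Suppose that mean squared error $r$ is attainable, and that $r$ is smaller than the minimum mean squared error $\varepsilon_0$ of $W$ in some scalar channel. Let $[\cdot]_K$ denote clipping to $[-K,K]$. Clip the estimates and round them to a grid $\Q\subset[-K,K]$ of mesh $1/K$. For the continuous loss $\lambda(w,q)=([w]_K-q)^2/4K^2$, the level $(\sqrt r+1/K)^2/4K^2$ is then attainable. The Bayes risk of $\lambda$ in the channel is at least $(\sqrt{\varepsilon_0}-\|W-[W]_K\|_{L^2})_+^2/4K^2$, which is larger when $K$ is large. So an advantage in squared error gives an advantage in a bounded loss.

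\emph{Blocks.} Suppose that an estimator has average loss at most $r$ with probability at least $\varepsilon$, and let $R>r$. Put $\eta=(R-r)/4$ and fix $L\ge4/(\varepsilon\eta^2)$. Fix a continuous function $\psi:\R\to[0,1]$ that equals $1$ up to $r+\eta$ and $0$ from $r+2\eta$ on. We permute the relevant indices (columns or rows) at random before calling the estimator, and undo the permutation afterwards. Let $\bar\lambda$ be the average loss on the block $B=\{1,\dots,L\}$. Given the overall average loss, $\bar\lambda$ has that mean and variance at most $1/4L$. By Chebyshev's inequality,
\begin{equation}\label{eq:blocklow}
\E\,\psi(\bar\lambda)\ge15\varepsilon/16.
\end{equation}
In the other direction, let $(t_j,w_j)_{j\le L}$ be i.i.d.\ pairs for which the Bayes risk of $t_j$ given $w_j$ is at least $R$. For any decisions $q$ computed from $w=(w_j)_{j\le L}$ and independent randomness,
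\begin{equation}\label{eq:blockup}
\E\,\psi\big(\bar\lambda(t,q)\big)\le\frac1{2L\eta^2}\le\frac\varepsilon8.
\end{equation}
Indeed, given $(w,q)$ the losses are independent, and their means are at least the minimal posterior risks given $w_j$. These risks are i.i.d.\ with mean at least $R=r+4\eta$. Apply Chebyshev's inequality with deviation $\eta$ to each of the two averages.

\begin{prop}\label{prop:cols}
Let $\sigma>0$. Suppose that a loss level $r<R_\lambda(s)$ is attainable for $x$. Then for every $r'>1-s\sigma^2/\delta$, some efficient estimator $\hat z$ satisfies $\|\hat z-z\|_2^2/n\le r'$ with probability bounded away from zero.
\end{prop}

\begin{proof}
Choose a block $B$ of columns as above, with $R=R_\lambda(s)$. We work under the surrogate law of Lemma \ref{lem:column}, which changes \eqref{eq:blocklow} by $o(1)$. Condition on $(A_{B^c},x_{B^c},\tilde z)$. This fixes $y$ and $u$. The decisions on $B$ become a procedure $q(G)\in\Q^L$, which we can run on any $G$ knowing only $(A_{B^c},y)$.

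Put $a_0=1+\sqrt\delta/\sigma$, so that $\|u\|_2\le a_0$ with probability $1-o(1)$. Choose $K$ with $\P(\|t\|_2>K)\le\varepsilon/16$, and set
$$k_a(q,w)=\int_{\|t\|_2\le K}\psi\big(\bar\lambda(t,q)\big)\exp\big(\langle t,w\rangle-a^2\|t\|_2^2/2\big)\,d\mu^{\otimes L}(t).$$
The continuity assumption of Lemma \ref{lem:agree} holds by dominated convergence, with $Y$ unused. Let $V\subseteq\R^n$ be the subspace that the lemma gives for tolerance $\varepsilon/8$. It is computed from $(A_{B^c},y)$ alone.

For any vector $u'$, the matrix $G_0+tu'^\top$ has density $\exp(\langle t,Gu'\rangle-\|u'\|_2^2\|t\|_2^2/2)$ with respect to the standard Gaussian law. So the first expectation in \eqref{eq:agree} is
$$\E\big[\psi(\bar\lambda);\ \|t\|_2\le K\big]\qquad\text{with }G=G_0+tu^\top.$$
In the second expectation, integrating over $\xi$ produces the factor $\exp(\|u-P_Vu\|_2^2\|t\|_2^2/2)$. Since $\|u\|_2^2=\|P_Vu\|_2^2+\|u-P_Vu\|_2^2$, the second expectation is the same quantity with $G=G_0+t(P_Vu)^\top$.

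In this last experiment, row $j$ of $G$ is a Gaussian observation of $t_j$ with signal-to-noise ratio $\|P_Vu\|_2^2$, and the rows are independent. By \eqref{eq:blockup}, the second expectation is at most $\varepsilon/8$ if $\|P_Vu\|_2^2\le s$. It is always at most $1$. Averaging over the conditioning and over $V$, and using \eqref{eq:blocklow}, we get
$$\frac{7\varepsilon}8-o(1)\le\frac\varepsilon8+\frac\varepsilon8+\P\big(\|P_Vu\|_2^2>s\big).$$
By Lemma \ref{lem:column}, $\|P_V\tilde z\|_2^2>s\sigma^2N$ with probability at least $\varepsilon/2$ in the true model as well. Now $\|\tilde z-z\|_2$ is bounded in probability, and $\|z\|_2^2/n\to1$. So with probability at least $\varepsilon/2-o(1)$,
$$\|z-P_Vz\|_2^2/n\le1-s\sigma^2/\delta+o(1).$$
Since $\dim V$ is bounded, guessing $P_Vz/\sqrt n$ finishes the proof.
\end{proof}

\begin{prop}\label{prop:rows}
Let $\sigma,m>0$. Suppose that an efficient estimator $\hat z$ satisfies $\|\hat z-z\|_2^2/n\le r'<m/(\sigma^2+m)$ with probability bounded away from zero. Then $m^*(\delta,\sigma)\le m$.
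\end{prop}

\begin{proof}
The minimum mean squared error of $Z$ given $\sigma Z+\sqrt m\,\xi$, with $Z,\xi$ independent standard normal, is $m/(\sigma^2+m)$. By rounding, there are a continuous loss $\lambda$ and a level $r$, attainable for $z$, with $r$ below the Bayes risk $R$ of this channel. Choose a block $B$ of rows as above. Condition on $x$ and on the other rows of $(A,y)$, and put
$$u=x/\sqrt N,\qquad G=\sqrt N\,A_{B,\cdot},\qquad Y=y_B/\sigma=Gu/\sigma+z_B.$$
The decisions on $B$ become a procedure $q(G,Y)$, which we can run knowing only the other rows.

Put $a_0=2$, so that $\|u\|_2\le a_0$ with probability $1-o(1)$. Choose $K$ with $\P(\|Y\|_2>K\mid x)\le\varepsilon/16$ whenever $\|u\|_2\le a_0$. For all $a$, set
$$k_a(q,Y,w)=\mathbf 1\{\|Y\|_2\le K\}\;\psi\big(\bar\lambda(Y-w/\sigma,\,q)\big)\exp\Big(\frac{\langle Y,w\rangle}\sigma-\frac{\|w\|_2^2}{2\sigma^2}\Big).$$
This function is continuous in $w$ and bounded by $e^{K^2/2}$, so Lemma \ref{lem:agree} applies. Let $V\subseteq\R^N$ be the subspace that it gives for tolerance $\varepsilon/8$.

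The exponential factor is the density of $\mathcal N(w/\sigma,I)$ with respect to $\mathcal N(0,I)$. So the first expectation in \eqref{eq:agree} is $\E[\psi(\bar\lambda(z_B,q));\,\|Y\|_2\le K]$ in the true experiment. The second is the same quantity in the experiment
$$\sigma Y=GP_Vu+\|u-P_Vu\|_2\,\xi+\sigma z_B,$$
with $G,\xi,z_B$ independent. There, row $j$ of $(G,Y)$ tells us exactly as much about $z_j$ as $\sigma z_j+\|u-P_Vu\|_2\,\xi_j$ does. By \eqref{eq:blockup}, the second expectation is at most $\varepsilon/8$ if $\|u-P_Vu\|_2^2\ge m$. Averaging as in the previous proof gives
$$\P\big(\|x-P_Vx\|_2^2/N<m\big)\ge\varepsilon/2.$$
Guessing $P_Vu$ shows that every error above $m$ is attainable.
\end{proof}

Propositions \ref{prop:cols} and \ref{prop:rows} invert the two halves of state evolution. They use no extra measurements, and they assume nothing about how the estimator depends on $A$.

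\subsection{The forward step}
We first raise the probability of success. We use reverse hypercontractivity in the following form. For functions $f,g$ with values in $[0,1]$,
\begin{equation}\label{eq:rev}
\E\,f(W)g(W')\ge(\E f\cdot\E g)^\beta
\end{equation}
in each of two cases:
\begin{enumerate}
\item[(i)] $W$ and $W'$ are standard Gaussian vectors with cross-covariance $\rho I$, where $0\le\rho\le\rho_0<1$, and $\beta=1/(1-\rho_0)$ \cite{Borell};
\item[(ii)] $W$ has independent coordinates, $W'$ is obtained by resampling each of them independently with probability $\gamma>0$, and $\beta=1/(1-\sqrt{1-\gamma})$ \cite{MOS}.
\end{enumerate}
Case (ii) passes from finite to general coordinate spaces by conditioning on finer and finer finite partitions.

\begin{prop}\label{prop:amp}
Suppose that error $m$ is attainable in $\M(\delta,\sigma)$. Let $\delta'>\delta$, $0\le\sigma'<\sigma$ and $m'>m$. Then some efficient estimator has error at most $m'$ in $\M(\delta',\sigma')$ with probability $1-o(1)$.
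\end{prop}

\begin{proof}
Let the given estimator succeed with probability at least $\varepsilon$. Fix $\gamma\in(0,1)$ with $m+2\gamma<m'$ and $\sigma'^2+3\gamma<\sigma^2$. Keep $n=\lceil\delta N\rceil$ rows, denoted $(A,y)$, and set the rest aside.

A \emph{trial} proceeds as follows. Put each index into a set $C$ independently with probability $\gamma$. For $i\in C$, draw a fresh column $a_i'$ and a fresh value $x_i'\sim\mu$. Let $A'$ and $x'$ be $A$ and $x$ with these replacements. With a fresh standard Gaussian vector $z''$, run the estimator on $A'$ and
$$y'=y+\sum_{i\in C}x_i'a_i'+\tau z''=A'x'+\sigma z',\qquad\text{where}\quad\sigma z'=\sigma'z+A_Cx_C+\tau z''.$$
Call $C$ \emph{good} if $\|x_C\|_2^2/N\le2\gamma$, which has probability $1-o(1)$. For good $C$, first consider the ideal value $\tau^2=\sigma^2-\sigma'^2-\|x_C\|_2^2/N$, which is at least $\gamma$. Given $(C,x,A_{C^c})$, we then have $z'=\rho\zeta+\sqrt{1-\rho^2}\,z''$. Here $\zeta$ is the standard Gaussian vector obtained by normalizing $\sigma'z+A_Cx_C$, and $\rho^2\le1-\gamma/\sigma^2$. (If $\sigma'=0$ and $x_C=0$, take $\rho=0$.)

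Let $h$ be the probability, given $(x,A,z)$, that $C$ is good and the ideal trial estimates $x'$ with error at most $m$. Let $\mathcal E=\{h\le1/\log N\}$ and $p_1=\P(\mathcal E\mid C,x,A_{C^c})$. Let $p_2$ be the success probability of the estimator on an instance of $\M(\delta,\sigma)$, given that its columns and signal entries outside $C$ are $(A_{C^c},x_{C^c})$. Case (i) of \eqref{eq:rev}, applied conditionally to $(\zeta,z')$, and Jensen's inequality give
$$\frac1{\log N}\ge\E[\mathbf 1_{\mathcal E}h]\ge\E\big[\mathbf 1_{\rm good}\,(p_1p_2)^{\beta_1}\big]\ge\big(\E[p_1p_2]-o(1)\big)_+^{\beta_1}.$$
Let $W=(x_i,a_i)_{i\le N}$ list the signal entries and the columns, and let $W'$ be its resampled version. Then $\E[p_1p_2]=\E f(W)g(W')$, where $f(W)=\P(\mathcal E\mid W)$ and $g(W)$ is the success probability in $\M(\delta,\sigma)$ given $W$. By case (ii), $\E[p_1p_2]\ge(\varepsilon\,\P(\mathcal E))^{\beta_2}$. The exponents $\beta_1,\beta_2$ do not depend on $N$, so $\P(\mathcal E)\to0$.

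The ideal $\tau$ is unknown, so each trial tries all multiples of $1/N$ in $[0,\sigma^2]$ as values of $\tau^2$. The nearest one changes the law of $\tau z''$ by $O(N^{-1/2})$ in total variation. Run $N$ independent trials, and set each output to zero on its set $C$. With probability $1-o(1)$, the resulting list of $O(N^2)$ candidates contains one whose error for $x$ is at most $m+2\gamma$.

Return the candidate with the smallest residual on the rows set aside. There are at least $cN$ such rows, for a constant $c>0$, and given $x$ they are independent of the list. By chi-square concentration and a union bound, the mean squared residual of every candidate is $(1+o(1))(\sigma'^2+\text{its error})$. So the returned error is at most $m+2\gamma+o(1)$.
\end{proof}

\begin{prop}\label{prop:fwd}
Let $\sigma>0$ and $\delta'>\delta$. Suppose that an efficient estimator has error at most $m$ in $\M(\delta,\sigma)$ with probability $1-o(1)$. Then $m^*(\delta',\sigma)\le F_{\delta',\sigma}(m)$.
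\end{prop}

\begin{proof}
Put $n'=\lceil\delta'N\rceil$ and $s=\delta'/(\sigma^2+m)$. Split the rows into a constant number of nearly equal groups, so small that at least $\lceil\delta N\rceil$ rows lie outside each group. For each group $J$, compute an estimate $\hat x^J$ from $\lceil\delta N\rceil$ rows outside $J$, and put
$$v_J=y_J-A_{J,\cdot}\,\hat x^J=\sigma z_J+A_{J,\cdot}(x-\hat x^J).$$
The pair $(A_{J,\cdot},z_J)$ is independent of $x-\hat x^J$. By the law of large numbers, the vector $v\in\R^{n'}$ formed by these pieces satisfies, with probability $1-o(1)$,
\begin{equation}\label{eq:resid}
\langle z,v\rangle=(\sigma+o(1))n',\qquad\|v\|_2^2\le(\sigma^2+m+o(1))n'.
\end{equation}

Now fix $i$. Replace column $a_i$ by a fresh column $a_i'$, and add $x_i'a_i'$ to $y$ with a fresh $x_i'\sim\mu$. Compute the vector $v^{(i)}$ as above from the modified data. Use the surrogate law of Lemma \ref{lem:column} for $B=\{i\}$. Under it, the modified data are an instance of $\M(\delta',\sigma)$ with noise $\tilde z$, independent of $(x_i,G_0)$. So \eqref{eq:resid} holds for $(\tilde z,v^{(i)})$, and
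$$\frac{\langle a_i,v^{(i)}\rangle}{\delta'}=x_i\,\frac{\langle\tilde z,v^{(i)}\rangle}{\sigma\delta'N}+\frac{G_0v^{(i)}}{\delta'\sqrt N}.$$
The coefficient of $x_i$ tends to $1$ in probability. The last term is conditionally Gaussian, with the known variance $\|v^{(i)}\|_2^2/(\delta'^2N)\le1/s+o(1)$. If this variance is below $1/s$, add independent Gaussian noise to raise it to $1/s$. Call the result $w_i$.

The law of $(x_i,w_i)$ converges to that of $(X,X+Z/\sqrt s)$, uniformly in $i$, and by Lemma \ref{lem:column} this also holds in the true model. Given $\eta>0$, choose a bounded continuous $f$ with $\E(f(X+Z/\sqrt s)-X)^2\le\mmse(s)+\eta$. Since $x_i$ has a fixed law of finite variance, the estimator $(f(w_i))_{i\le N}$ has expected error at most $\mmse(s)+\eta+o(1)$. By Markov's inequality, the error $\mmse(s)+2\eta$ is attainable.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
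(a) Suppose that a level $r<R_\lambda(s^*)$ is attainable. By continuity, $r<R_\lambda(s)$ for some $s>s^*$. Apply Proposition \ref{prop:cols}. Squared errors are nonnegative, so $s\le\delta/\sigma^2$. Choose $m$ with $0\le\delta/s-\sigma^2<m<m^*$. Then $1-s\sigma^2/\delta<m/(\sigma^2+m)$, and Proposition \ref{prop:rows} gives $m^*\le m$, a contradiction.

If $m^*<\mmse(s^*)$, then some error below $\mmse(s^*)$ is attainable. Rounding gives an attainable loss level below $R_\lambda(s^*)$, which we have just excluded. Hence $F_{\delta,\sigma}(m^*)=\mmse(s^*)\le m^*$.

(b) Propositions \ref{prop:amp} and \ref{prop:fwd}, with an intermediate sampling rate, show that
\begin{equation}\label{eq:onestep}
m^*(\delta_2,\sigma_2)\le F_{\delta_2,\sigma_2}\big(m^*(\delta_1,\sigma_1)\big)\qquad\text{whenever }\delta_2>\delta_1\text{ and }0<\sigma_2<\sigma_1.
\end{equation}
By (a), $F_{\delta',\sigma'}(m^*)\le F_{\delta,\sigma}(m^*)\le m^*$, so the iterates decrease to a fixed point $m_\infty$. Given $m>m_\infty$, choose $j$ such that the $j$th iterate is below $m$. By continuity, the $j$th iterate of $F_{\delta'',\sigma''}$ started at $m^*$ is also below $m$, for some $\delta''\in(\delta,\delta')$ and $\sigma''\in(\sigma',\sigma)$. Apply \eqref{eq:onestep} along $j$ parameter pairs whose rates increase strictly within $(\delta'',\delta')$ and whose noise levels decrease strictly within $(\sigma',\sigma'')$. Each of the corresponding maps is bounded by $F_{\delta'',\sigma''}$. So an error below $m$ is attainable at the last pair. Proposition \ref{prop:amp} gives the claim.

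(c) By \eqref{eq:onestep} and (a), $m^*(\delta',\sigma')\le F_{\delta,\sigma}(m^*)\le m^*$ for $\delta'>\delta$ and $0<\sigma'<\sigma$. Let $(\delta',\sigma')\to(\delta,\sigma)$. Finally, a function that is monotone in each variable is continuous almost everywhere. \qed

\section{Consequences for support driven recovery}\label{sec:support}
We return to the question of Section \ref{sec:intro}. Let $\P(X\ne0)=\kappa\in(0,1)$ and $S=\operatorname{supp}x$. For $\tau\in(0,1)$, let $\alpha(s,\tau)$ be the largest value of $\P(X\ne0\mid\text{accept})$ over randomized tests based on $\sqrt sX+Z$ that accept with probability $\tau$. It is nondecreasing in $s$.

Without noise, state evolution stalls at the first $s$ for which $s\,\mmse(s)=\delta$. We say that it has a \emph{single barrier} $[s_1,s_2]$ if
$$\{s\ge0:\ s\,\mmse(s)\ge\delta\}=[s_1,s_2],\qquad s_2<\infty.$$
This is the usual picture of the hard phase, seen numerically for Bernoulli--Gaussian signals \cite{KMSSZ}. Noiseless AMP then stops at error $\mmse(s_1)$, and its best support estimate of size $\tau N$ has accuracy $\alpha(s_1,\tau)$.

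\begin{thm}\label{thm:support}
Let $\delta>\kappa$, and suppose that there is a single barrier $[s_1,s_2]$. Suppose that for some $\sigma>0$, $\tau\in(0,1)$ and $\alpha>\alpha(s_1,\tau)$, an efficient algorithm in $\M(\delta,\sigma)$ outputs a set of size $\lfloor\tau N\rfloor$ whose accuracy is at least $\alpha$ with probability bounded away from zero. Then for every $\delta'>\delta$, an efficient algorithm in $\M(\delta',0)$ outputs a set $\widetilde T$ such that, with probability $1-o(1)$, the signal $x$ is the unique solution of \eqref{eq:wl1} with $\omega=0$ and $\epsilon=0$.

The same conclusion holds if an error below $\mmse(s_1)$ is attainable in $\M(\delta,\sigma)$.
\end{thm}

\begin{proof}
We first show that $s^*>s_1$. The function $\tau'\mapsto\tau'\alpha(s^*,\tau')$ is concave, with slopes in $[0,1]$. Let $c$ be a supergradient at $\tau$. For $q\in\{0,1\}$, put
$$\lambda(t,q)=\tfrac12\big(1+q\,(c-\mathbf 1\{t\ne0\})\big).$$
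Then $2R_\lambda(s^*)=1+c\tau-\tau\alpha(s^*,\tau)$, whereas the given algorithm attains twice the average loss $1+c\tau-\tau\alpha+o(1)$. Theorem \ref{thm:main}(a) gives $\alpha\le\alpha(s^*,\tau)$, and so $s^*>s_1$. Under the alternative hypothesis, $\mmse(s^*)\le m^*<\mmse(s_1)$ gives the same.

By Theorem \ref{thm:main}(a) again, $s^*\mmse(s^*)\le s^*m^*<\delta$. Hence $s^*>s_2$. For $0<m\le m^*$ we have $\delta'/m>s^*>s_2$, and so $F_{\delta',0}(m)<m$. Thus $m_\infty=0$. By Theorem \ref{thm:main}(b), for any $\eta>0$ we can compute in $\M(\delta',0)$ an estimate $\hat x$ with error at most $\eta$, with probability $1-o(1)$.

Put $\widetilde T=\{i:|\hat x_i|>\eta^{1/4}\}$. Each index of $\widetilde T\triangle S$ satisfies $|\hat x_i-x_i|\ge\eta^{1/4}$ or $0<|x_i|\le2\eta^{1/4}$. So for any $\beta>0$ we can choose $\eta$ such that $|\widetilde T\triangle S|\le\beta N$ with probability $1-o(1)$.

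The set $\widetilde T$ depends on $A$, so we treat all sets $T$ with $|T\triangle S|\le\beta N$ at once. Condition on $x$, with $|S|\le(\kappa+\beta)N$. If \eqref{eq:wl1} for $T$ has a solution other than $x$, then $\ker A$ contains a unit vector $h$ with
$$\|h_{(S\cup T)^c}\|_1\le\|h_{S\setminus T}\|_1\le\sqrt{\beta N}.$$
Let $g$ be standard Gaussian in $\R^N$. For such $h$ and any $b>0$,
$$\langle g,h\rangle\le\|g_{S\cup T}\|_2+b\sqrt{\beta N}+\big\|(|g|-b)_+\big\|_2.$$
So the set of unit vectors satisfying this bound on $\|h_{(S\cup T)^c}\|_1$ has Gaussian width
$$w\le\sqrt N\Big(\sqrt{\kappa+2\beta}+b\sqrt\beta+\big(\E(|Z|-b)_+^2\big)^{1/2}\Big).$$
Choosing $b$ large and then $\beta$ small gives $w\le\sqrt N(\sqrt\kappa+\sqrt\delta)/2$.

By Gordon's theorem \cite{Gordon}, the kernel of an $n\times N$ Gaussian matrix meets a closed subset of the sphere of width $w\le\sqrt{n-1}$ with probability at most $\exp(-(\sqrt{n-1}-w)^2/2)$. Here this is at most $e^{-c_0N}$, where $c_0>0$ depends only on $\kappa$ and $\delta$. There are at most $e^{H(\beta)N}$ sets $T$, where $H$ is the binary entropy. A union bound finishes the proof once $H(\beta)<c_0$.
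\end{proof}

Theorem \ref{thm:support} shows that the accuracy needed for bootstrapping is $\alpha(s_1,\tau)$, whether this is above or below $50\%$. AMP itself comes arbitrarily close to this accuracy as $\sigma\to0$. So the threshold cannot be lowered unless efficient exact recovery is possible outright at every rate above $\delta$. Read in the other direction, the theorem says that if noiseless exact recovery is hard at some rate $\delta'>\delta$, then no efficient method that tolerates noise, reweighted or not, has better support accuracy or error at rate $\delta$ than noiseless AMP.

These results have limits. They do not decide which fixed point $m^*$ is, and they do not analyze the SDRL1 iteration itself. The given estimator must tolerate some fixed noise level $\sigma>0$, which excludes lattice methods such as \cite{ZG}. It must also be available as a program, since a single accurate estimate is not enough for the reduction. Finally, the running time is a polynomial of large degree, so the reduction is not a practical decoder.

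\end{document}
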